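# p-Voltage Curves: Persistent Identities, Label Flips, and Graph Recovery from a Single Vertex

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the labels that the $p$-voltages algorithm produces on a fixed graph, viewed as functions of $p$. These curves need not be smooth, yet they obey an identity theorem. On every network, a polynomial relation among voltages and currents that holds for infinitely many $p$ holds for all $p>1$. We characterize these relations and show that they are decidable. Isolated coincidences, in contrast, can be plentiful: varying $p$ can produce $2^n$ labelings of a graph with $8n$ vertices. Finally, the label curve of one vertex determines a generic 3-connected network with $m$ edges, up to scale, among all networks with at most $m$ edges. Its values at $m$ random exponents suffice.

## 1. INTRODUCTION

Laplacian Regularization [1] labels a graph by the voltages of an electric circuit. Herbster and Lever [2] and Alamgir and von Luxburg [3] studied a family of nonlinear circuits indexed by $p>1$, in which $p=2$ is the ordinary case. Bridle and Zhu [4] examined the resulting $p$-voltages and showed that small $p$ avoids the spikes and flatness seen at $p=2$.

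The theory in [4] fixes $p$ and lets the graph grow. The experiments do the opposite: they fix the graph and search over $p$. This raises the question of which features of the solution can survive a change of $p$. Can two vertices be tied, or a vertex sit on the decision threshold, for one range of $p$ but not for another? Can two different graphs give a vertex the same label over a range of $p$? Analytic continuation does not settle this, because the solution can be singular in $p$ where a current changes direction.

Earlier work on the dependence on $p$ concerns continuity, monotonicity and limits [3, 5], or numerical continuation [6]. Recovery of linear networks typically uses many terminals and a planarity assumption [7]. For fixed $p\ne2$, Chen [8] constructs three-terminal networks whose energies cannot be reproduced with few edges. Closest in spirit to our recovery result is that of Gutkin and Smilansky [9], who recover a metric graph with rationally independent lengths from its spectrum. We know of no published identity theorem in the exponent $p$.

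We prove three results. First, on an arbitrary network, every polynomial identity holds either for all $p$ or for finitely many, and an algebraic certificate tells which (Theorem 3.5). Second, the finite set can be exponentially large (Theorem 3.6). Third, under an explicit condition on the $p=2$ solution, a network is the unique smallest one producing the label curve of any one of its unlabeled vertices (Theorem 3.8).

## 2. BACKGROUND

A *network* is a finite connected loopless graph $G=(V,E)$ with resistances $r_e>0$ and a nonempty set of vertices carrying real labels. Parallel edges are allowed. Orient the edges arbitrarily, and write $\Delta_e=v_a-v_b$ for the drop along $e=(a,b)$. Throughout,

$$k=\frac1{p-1},\qquad \phi_k(x)=\operatorname{sgn}(x)|x|^k .$$

The $p$-voltages $v$ extend the labels so as to minimize $\sum_e|\Delta_e|^{k+1}/r_e^{k}$. By strict convexity, they are the unique extension for which the currents

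$$i_e=\phi_k(\Delta_e/r_e)\tag{1}$$

are conserved at every unlabeled vertex. We call $(v,i)$ the *$p$-solution*. The voltages lie between the extreme labels, so uniqueness implies that $(v,i)$ is continuous in $(p,r)$. Multiplying all resistances by a constant does not change $v$.

In the *linear network* with conductances $c_e>0$, the law (1) is replaced by $i_e=c_e\Delta_e$. By Cramer's rule its voltages are rational functions of $c$. Their common denominator $K(c)>0$ is the determinant of the Laplacian restricted to the unlabeled vertices.

We use two outside tools.

**Ax's theorem** [10, Theorem 3]. Suppose $y_1,\dots,y_n$, with $n\ge1$, are real-analytic functions on an interval and are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb R(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})$ has transcendence degree at least $n+1$ over $\mathbb R$.

**O-minimality** [11, 12, 13]. Call a set or map *definable* if it is first-order definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$. The map $(p,r)\mapsto(v,i)$ is definable. We need the following facts.

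- A definable subset of $\mathbb R$ is a finite union of points and intervals.
- A definable function of one variable is analytic outside a finite set.
- Definable maps do not increase dimension, and they preserve it if their fibers are finite.
- A definable subset of $\mathbb R^m$ of dimension less than $m$ has measure zero.

An open interval of values of $k$ is *regular* if $v$ is analytic on it and each $\Delta_e$ is either identically zero ($e$ is *dead*) or nowhere zero ($e$ is *live*). By the first two facts, every infinite definable set of exponents contains a regular interval.

## 3. THEORETICAL RESULTS

### 3.1 Identities Persist in p

We compare the $p$-solutions with a family of linear networks. We show that the $p$-solutions from one regular interval are Zariski dense in such a family, and then that every $p$-solution lies in its closure. For $z=(z_1,\dots,z_\ell)$ and a vector $x$, write $z^x=\prod_j z_j^{x_j}$.

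**DEFINITION 3.1.** *Let $\ell\ge0$, and let $A$ assign a vector $A_e\in\mathbb Z^\ell$ to each edge. Denote by $v^A(z)$, $\Delta^A(z)$ and $i^A(z)$ the voltages, drops and currents of the linear network with conductances $z^{A_e}/r_e$. An edge is **active** if the rational function $\Delta^A_e$ is nonzero. We call $A$ **invariant** if the vectors $A_e$ of the active edges generate $\mathbb Z^\ell$, and there are nonzero $f_1,\dots,f_\ell\in\mathbb R(z)$ such that*

$$\Delta_e^A=\pm\, r_e f^{A_e}\quad\text{for every active edge } e.\tag{2}$$

The definition does not involve $p$. It ensures that the step $c_e\leftarrow|\Delta_e/r_e|^{k-1}/r_e$ of iteratively reweighted least squares, applied to the active edges, stays within the family.

#### 3.1.1 One Interval Fills an Invariant Family

Our first lemma is a version for functions of the Schanuel property for powers due to Bays, Kirby and Wilkie [14]. Like theirs, it is derived from Ax's theorem.

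**LEMMA 3.2.** *Let $\mu_1,\dots,\mu_\ell$ be real-analytic functions of $k$ on an interval, linearly independent over $\mathbb Q$. Then $\mathbb R(k,e^{\mu},e^{k\mu})$ has transcendence degree at least $\ell$ over $\mathbb R(k)$.*

PROOF. Let $W$ be the space of pairs $(x,y)\in\mathbb Q^\ell\times\mathbb Q^\ell$ for which $(x+ky)\cdot\mu$ is constant, and let $w=\dim W$. Among the functions $\mu_j,k\mu_j$ there are $2\ell-w$ that are linearly independent modulo constants. Ax's theorem gives

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(k,\mu,e^\mu,e^{k\mu})\ge 2\ell-w+1.\tag{3}$$

This also holds when $w=2\ell$, since the field contains $k$.

A basis of $W$ gives $w$ affine equations for $\mu$ over $\mathbb R(k)$. We claim that their coefficient vectors $x+ky$ are linearly independent. A dependence could be taken with coefficients in $\mathbb Q[k]$. Collecting powers of $k$ would give pairs $(x_j,y_j)\in W$, not all zero, with

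$$\sum_{j\ge0}k^j(x_j+ky_j)=0 .$$

Comparing coefficients gives $x_0=0$ and $x_{j+1}=-y_j$. Taking the inner product with $\mu$ gives $\sum_jk^jC_j=0$, where $C_j=(x_j+ky_j)\cdot\mu$ is constant. Hence every $C_j$ is zero. If $x_j=0$, then $C_j=0$ says $y_j\cdot\mu=0$, so $y_j=0$ and $x_{j+1}=0$. By induction all the pairs vanish, which proves the claim.

Therefore $\operatorname{trdeg}_{\mathbb R}\mathbb R(k,\mu)\le \ell-w+1$. By (3), some $\ell$ of the exponentials are algebraically independent over $\mathbb R(k,\mu)$, and hence over $\mathbb R(k)$. $\square$

Fix a regular interval $I$. Put $\lambda_e=\log|\Delta_e/r_e|$ for live edges and $\lambda_e=0$ for dead edges. These functions generate a free abelian group. Choose a basis $\mu_1,\dots,\mu_\ell$ of it, and define $A_e\in\mathbb Z^\ell$ and functions $\zeta_j$ by

$$\lambda_e=A_e\cdot\mu,\qquad \zeta_j=e^{(k-1)\mu_j}.\tag{4}$$

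**LEMMA 3.3.** *On $I$ we have $(v,i)=(v^A(\zeta),i^A(\zeta))$. The functions $\zeta_1,\dots,\zeta_\ell$ are algebraically independent over $\mathbb R(k)$, and $A$ is invariant.*

PROOF. By (1) and (4), $i_e=\zeta^{A_e}\Delta_e/r_e$ on every edge, live or dead. So $(v,i)$ solves the linear network with conductances $\zeta^{A_e}/r_e$. In particular, all drops and currents lie in the field $\mathbb R(\zeta)$.

Write $\mu_j=\sum_e n_{je}\lambda_e$, summing over live edges, with integers $n_{je}$. Then

$$e^{\mu_j}=\prod_e|\Delta_e/r_e|^{n_{je}},\qquad e^{k\mu_j}=\prod_e|i_e|^{n_{je}} .$$

Signs are constant on $I$, so both products lie in $\mathbb R(\zeta)$. By Lemma 3.2, the $\ell$ functions $\zeta_j$ are algebraically independent over $\mathbb R(k)$.

Write $e^{\mu_j}=f_j(\zeta)$ with $f_j\in\mathbb R(z)$. At $z=\zeta$ we have $\Delta^A_e=0$ for dead edges and (2) for live edges. By algebraic independence these are identities in $z$. The active edges are therefore the live ones, and their vectors generate $\mathbb Z^\ell$ by construction. $\square$

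#### 3.1.2 An Invariant Family Captures Every p

To pass the singular exponents, we count complex solutions modulo two. The parity idea comes from Białynicki-Birula and Rosenlicht's work on injective real polynomial maps [15].

**LEMMA 3.4.** *If $A$ is invariant, then for every $p>1$ the $p$-solution lies in the Euclidean closure of $\{(v^A(z),i^A(z)):z\in(0,\infty)^\ell\}$.*

PROOF. If $\ell=0$, every drop $\Delta_e^A$ is $0$ or $\pm r_e$, so $(v^A,i^A)$ satisfies (1) for all $k$. Let $\ell\ge1$. By continuity we may assume $k=\alpha/\beta$ with $\alpha,\beta$ odd positive integers, since such ratios are dense.

Let $U\subset\mathbb C^\ell$ be the set on which the coordinates $z_j$, the determinant $K$, and the numerators and denominators of the $f_j$ are all nonzero. It is nonempty, Zariski open, and closed under complex conjugation. Define $\Psi:U\to\mathbb C^\ell$ by

$$\Psi_j(z)=z_j^{\beta}\,f_j(z)^{\beta-\alpha}.$$

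Since $\beta$ is odd and $\beta-\alpha$ is even, a real point $z\in U$ has positive coordinates exactly when $\Psi(z)$ does.

For $y\in(0,\infty)^\ell$, let $G_y$ be the network with resistances $r_ey^{-A_e/\alpha}$. Suppose $z\in U$ is real and $\Psi(z)=y$. Then $y_j^{1/\beta}=z_j|f_j(z)|^{1-k}$. By (2), on an active edge,

$$\phi_k\!\left(\frac{\Delta^A_e(z)}{r_ey^{-A_e/\alpha}}\right)=\frac{\Delta^A_e(z)}{r_e}\,\bigl|f(z)^{A_e}\bigr|^{k-1}y^{A_e/\beta}=\frac{z^{A_e}\Delta^A_e(z)}{r_e}=i^A_e(z).$$

On the other edges both the drop and the current vanish. Hence

$$(v^A(z),i^A(z))\ \text{ is the $p$-solution of } G_y.\tag{5}$$

That solution is unique. It determines $z^{A_e}=r_ei^A_e(z)/\Delta^A_e(z)$ for every active edge, and so it determines $z$. Thus each positive $y$ has at most one real preimage.

In particular, $\Psi$ is injective on the positive points of $U$. By invariance of domain, it maps them onto a nonempty open subset of $(0,\infty)^\ell$. So $\Psi$ is a dominant morphism between irreducible complex varieties of equal dimension. There are therefore an integer $\nu$ and a nonzero polynomial $Q$ such that each $y$ with $Q(y)\ne0$ has exactly $\nu$ preimages in $U$.

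The nonreal preimages of a real $y$ come in conjugate pairs. Some positive $y$ with $Q(y)\neq0$ has exactly one real preimage, so $\nu$ is odd. Consequently *every* positive $y$ with $Q(y)\ne0$ has a real preimage, and that preimage is positive. Letting such $y$ tend to $(1,\dots,1)$ in (5) proves the lemma. $\square$

**THEOREM 3.5.** *Let $G$ be any network and $P$ any real polynomial in $p$, the voltages and the currents. The following are equivalent:*

1. *$P(p,v,i)=0$ for infinitely many $p>1$.*
2. *There is an invariant $A$ for which $P(p,v^A(z),i^A(z))=0$ identically in the independent variables $p,z$.*
3. *$P(p,v,i)=0$ for every $p>1$.*

*When the resistances, labels and coefficients are rational, there is an algorithm that decides whether these conditions hold.*

PROOF. Under condition 1, the zero set is definable and infinite, so it contains a regular interval. Since $p=1+1/k$, Lemma 3.3 shows that $p,\zeta_1,\dots,\zeta_\ell$ are algebraically independent, and condition 2 follows. Condition 2 implies condition 3 by Lemma 3.4. Condition 3 clearly implies condition 1.

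For the algorithm, run two searches in parallel. The first enumerates all $A$ and tests condition 2. Each test is a finite computation in $\mathbb Q(z)$, because (2) forces each $f_j$ to be, up to sign, a computable Laurent monomial in the $\Delta_e^A/r_e$. The second enumerates rational $k$ and tests whether $P\ne0$ there, using Tarski's decision procedure. If condition 3 holds, the first search succeeds. Otherwise the second succeeds, by continuity. $\square$

Thus a tie $v_a=v_b$, or a vertex lying on the decision threshold, either occurs for finitely many $p$ or is permanent. A region that is exactly flat over any range of $p$ is also flat under Laplacian Regularization. The theorem applies to pairs of networks too, since joining two labeled vertices by an edge changes no voltage. So two label curves that agree infinitely often agree everywhere.

### 3.2 Labels Can Flip Exponentially Often

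We next show that "infinitely many" in Theorem 3.5 cannot be replaced by a polynomial in the size of the graph. Exponentially complex solution paths are known for the Lasso [16]. Our construction repeatedly folds a signal, as in [17]. It uses mirrored vertices and widely separated resistances, as Scellier and Mishra [18] do for circuits with diodes.

Here there are two labels, $v_s=1$ and $v_t=-1$, and vertices are classified by the sign of their voltage.

**THEOREM 3.6.** *For every $n\geq 1$ and every nonempty open interval of exponents, there is a network with $8n$ vertices and fewer than $20n$ edges in which vertices $u_1,\dots,u_n$ receive all $2^n$ labelings as $p$ ranges over the interval. The voltage of $u_n$ changes sign at least $2^{n-1}$ times.*

PROOF. Restrict $k$ to a compact subinterval $J$ of positive length that avoids $k=1$. Every vertex $a$ is added together with a mirror image $\bar a$, where $\bar s=t$. Mirrored edges have equal resistances, so $v_{\bar a}=-v_a$.

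We attach new vertices by very large resistances. By Lemma A.1, up to a uniform error as small as we like, this leaves the old voltages unchanged and gives a new vertex the voltage that balances its own currents. Every property required below is a strict inequality on a compact set, so we may compute with these limiting voltages.

We use two operations. A vertex attached to two others can take any fixed convex combination of their voltages with positive weights, independently of $k$. A vertex attached by equal resistances to $s,a,\bar a$, where $v_a=x$ and $|x|<1/3$, takes the voltage $g=g_k(x)$ solving

$$\phi_k(g-x)+\phi_k(g+x)=\phi_k(1-g).$$

Testing $g=|x|$ shows that $g_k(x)>|x|$. The left side is then $(g-x)^k+(g+x)^k$, which strictly increases in $|x|$ if $k>1$ and strictly decreases if $k<1$. So $g_k$ is a strictly monotone function of $|x|$, in the same direction for all $k\in J$.

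We maintain the following property at stage $j$. For each $\sigma\in\{\pm\}^{j-1}$ there is a compact interval $J_\sigma\subset J$ on which $u_1,\dots,u_{j-1}$ have the strict signs $\sigma$, and at whose endpoints $u_j$ has opposite strict signs.

For $j=1$, join a vertex to $s$ by one unit edge and to $t$ by two. Its voltage $(1-2^{1/k})/(1+2^{1/k})$ is strictly monotone in $k$. Attach a second vertex to $s,t$ so that its constant voltage is the negative of this value at the midpoint of $J$. Let $u_1$ average the two. With mirrors and terminals, this uses 8 vertices and 14 edges.

Given stage $j$, write $x=v_{u_j}$. Choose $0<\delta<1/6$ with $2\delta<|x|$ at the endpoints of every $J_\sigma$. By continuity, $J_\sigma$ has subintervals $J_{\sigma\pm}$ on which $\pm x$ stays in $[\delta/2,2\delta]$ and takes these two extreme values at the endpoints. Add the following vertices in order, each with its mirror:

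- $b$, attached to $s,t$, with voltage $\delta$;
- $a_1$, attached to $s,u_j,\bar u_j$;
- $a_2$, attached to $s,b,\bar b$;
- $u_{j+1}$, averaging $a_1$ and $\bar a_2$.

On $J_{\sigma\pm}$ the voltage of $u_{j+1}$ is $\frac12(g_k(x)-g_k(\delta))$, which has opposite signs at the endpoints. This gives stage $j+1$ at a cost of 8 vertices and 20 edges. At stage $n$ the $2^{n-1}$ intervals are disjoint, and both claims follow. $\square$

Bridle and Zhu [4] count it as a practical advantage that the algorithm has one parameter. Theorem 3.6 shows that this parameter can nevertheless shatter one eighth of the vertices.

### 3.3 One Label Curve Determines the Graph

From here on, unless stated otherwise, networks have two labels, $v_s=1$ and $v_t=0$. Let $G^+$ be $G$ with an added edge $st$, and let $\bar G$ be $G$ with $s$ and $t$ identified.

**DEFINITION 3.7.** *A network is **non-resonant** if $s,t$ are not adjacent, $G^+$ is 3-connected, and its currents at $p=2$ are nonzero and satisfy $\prod_e|i_e|^{\gamma_e}\ne1$ for every nonzero $\gamma\in\mathbb Z^E$ with $\sum_e\gamma_e=0$.*

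The condition on the currents holds for almost all resistances (Lemma A.2). The first two conditions imply that $\bar G$ is loopless, 2-connected and 3-edge-connected.

By the matrix-tree theorem, $K(c)=\sum_B\prod_{e\in B}c_e$, summed over the spanning trees $B$ of $\bar G$. Let $\mathcal P$ be the convex hull of their indicator vectors. Its dimension is at most $|E|-1$. We need three standard facts.

- The edges of $\mathcal P$ join exactly those trees that differ by one exchange [19]. If $\bar G$ is loopless and 2-connected, any two edges $e,f$ lie on a common cycle. Every difference $\mathbf 1_e-\mathbf 1_f$ is then an edge vector of $\mathcal P$, so $\dim\mathcal P=|E|-1$.
- If $\dim \mathcal P=|E|-1\geq1$, then $K$ is irreducible. Indeed, two nonconstant factors would be homogeneous in disjoint sets of variables, which would impose a second linear equation on $\mathcal P$.
- A cycle-preserving edge bijection from a loopless 3-connected graph to a graph without isolated vertices is induced by an isomorphism (Whitney [20]).

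**THEOREM 3.8.** *Let $G$ be a non-resonant network with $m$ edges, and let $u$ be an unlabeled vertex. Let $G'$ be any network with $m'$ edges and a vertex $u'$ such that $v_u=v'_{u'}$ for infinitely many $p$. Then $m'\ge m$. If $m'=m$, there is an isomorphism $G\to G'$ that takes $s,t,u$ to $s',t',u'$ and multiplies all resistances by one constant.*

PROOF. *Step 1: independence.* Rescale $r$, avoiding countably many factors, so that the last condition of Definition 3.7 holds for all nonzero $\gamma\in\mathbb Z^E$. Glue $G$ to $G'$ at their sources and at their sinks. Choose a regular interval $I$ of the glued network on which $v_u=v'_{u'}$. Contract the dead edges of $G'$ and delete any loops. This changes no voltage on $I$ and does not increase $m'$.

By Theorem 3.5, a dead edge of $G$ would carry no current at $p=2$. So all edges are now live, and we orient them so that their drops are positive. A relation $\sum_{e\in E}\gamma_e\lambda_e=0$ gives $\prod_e i_e^{\gamma_e}=1$ on $I$. After clearing denominators, Theorem 3.5 transfers this to $p=2$, so $\gamma=0$.

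Apply Lemma 3.3 to the glued network. The conductances $c_e=i_e/\Delta_e$ of $G$ and the corresponding ones of $G'$ are

$$c_e=\zeta^{A_e}/r_e,\qquad c'_{e}=\zeta^{A'_{e}}/r'_{e}.$$

The vectors $A_e$, $e\in E$, are linearly independent, so the $m$ functions $c_e$ are algebraically independent over $\mathbb R$.

Let $n=|V|$. The $c_e$ are rational functions of the $n-2$ unlabeled voltages and of the $m-n+2$ coordinates of $i$ in the cycle space of $\bar G$. These $m$ functions must therefore be algebraically independent too. We draw two consequences.

(a) The constant $1$ and the unlabeled voltages of $G$ are linearly independent on $I$. In particular, $v_u$ is not constant, so $u'$ is unlabeled.

(b) The functions $1/i_e$, $e\in E$, are linearly independent over $\mathbb R$. Indeed, since $\bar G$ is 3-edge-connected, the $i_e$ are pairwise non-proportional linear forms on its cycle space. Their reciprocals thus have different poles.

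*Step 2: counting edges.* Write $v_u=N(c)/K(c)$ and $v'_{u'}=N'(c')/K'(c')$. Each numerator is homogeneous of the same degree as its denominator. Since $K$ is irreducible and $v_u$ is not constant, $N$ and $K$ are coprime. In the Laurent polynomial ring $\mathcal R=\mathbb R[\zeta^{\pm1}]$ we have

$$N(c)K'(c')=N'(c')K(c).\tag{6}$$

The ratios $c_e/c_f$ generate a Laurent polynomial subring $\mathcal R_0$ in $m-1$ variables. The ring $\mathcal R$ is a free $\mathcal R_0$-module, with a basis of monomials representing the cosets of the exponent lattice of $\mathcal R_0$. Dividing $N(c)$ and $K(c)$ by a power of one $c_e$ gives coprime elements of $\mathcal R_0$. Reading (6) coordinate by coordinate in the basis, we conclude that $K(c)$ divides $K'(c')$ in $\mathcal R$.

Write $A$ also for the linear map $x\mapsto\sum_ex_eA_e$, and likewise $A'$. The coefficients of $K$ and $K'$ are positive, so no terms cancel. The Newton polytopes of $K(c)$ and $K'(c')$ are therefore $A\mathcal P$ and $A'\mathcal P'$. The Newton polytope of a product is the Minkowski sum of those of its factors. Hence

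$$m-1=\dim A\mathcal P\le\dim A'\mathcal P'\le m'-1,\tag{7}$$

which proves $m'\ge m$.

*Step 3: matching edges.* Suppose the original $G'$ has $m$ edges. By (7), nothing was contracted, $\dim\mathcal P'=m-1$, and the $A'_e$ are affinely independent. The divisibility argument now also applies with the two networks exchanged. So

$$K'(c')=\kappa\,\zeta^{w}K(c)\tag{8}$$

for a constant $\kappa$ and an integer vector $w$.

Thus $A'\mathcal P'$ is a translate of $A\mathcal P$. The latter has the $m(m-1)$ distinct edge vectors $A_e-A_f$. It follows that the families $(A_e)$ and $(A'_e)$ have the same set of nonzero differences.

Fix an edge $e_0$ of $G'$, and write each of the $m-1$ vectors $A'_e-A'_{e_0}$ as $A_{x(e)}-A_{y(e)}$. The difference of any two of them again has this form. By linear independence, any two of the pairs $(x(e),y(e))$ therefore share their first entry or their second. If two share their first entry, then so do all the others, since otherwise one pair would need two different second entries. So all the pairs share the same first entry, or all share the same second entry.

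We can therefore identify the two edge sets so that $A'_e=\epsilon A_e+b$ for one sign $\epsilon$ and one vector $b$. With $\eta=b\cdot\mu$, this reads

$$\lambda'_e=\epsilon\lambda_e+\eta,\qquad i'_e=e^{k\eta}\,i_e^{\,\epsilon}.\tag{9}$$

If $\epsilon=-1$, conservation of current at $u'$ is a nontrivial linear relation among the $1/i_e$, contradicting (b). Hence $\epsilon=1$ and $c'_e=\zeta^b c_er_e/r'_e$.

Substitute this into (8). Since $A$ is injective, $\mathcal P'$ is a translate of $\mathcal P$. Every coordinate takes both values $0$ and $1$ on $\mathcal P$, and $\mathcal P'$ lies in the unit cube, so $\mathcal P'=\mathcal P$. Thus $\bar G$ and $\bar G'$ have the same spanning trees. Comparing coefficients in (8) shows that $\prod_{e\in B}r_e/r'_e$ is the same for all these trees $B$. Single exchanges then show that $r_e/r'_e$ is constant.

*Step 4: matching vertices.* By (9), the drops $\Delta'_e$ equal the drops $\Delta_e$ times a common positive function. Also $G'$ has $n$ vertices, because $\bar G'$ and $\bar G$ have the same spanning trees. The drops of $G'$ therefore span a space of dimension $n-1$, so (a) holds for $G'$ as well.

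In a network satisfying (a), a set of $n-1$ edges is a spanning tree exactly when its drops are linearly independent. So $G$ and $G'$ have the same spanning trees. The spanning trees of $G^+$ are those of $G$, together with those of $\bar G$ with $st$ added. Hence $G^+$ and $(G')^+$ have the same spanning trees, and so the same cycles.

Whitney's theorem gives an isomorphism that induces our edge bijection and takes $\{s,t\}$ to $\{s',t'\}$. Let $a$ be the vertex sent to $u'$. Then $v_u=v_a$ if $s$ is sent to $s'$, and $v_u=1-v_a$ otherwise. By (a), the first case holds and $a=u$. $\square$

A dimension count in the style of Sontag [21] reduces the curve to finitely many values.

**COROLLARY 3.9.** *Let $G,u,m$ be as in Theorem 3.8. For almost every $(p_1,\dots,p_m)\in(1,\infty)^m$, the labels of $u$ at these exponents determine $G$, up to isomorphism and scale, among all networks with at most $m$ edges. Any $m-2$ fixed exponents fail to do so for almost all resistances on the same graph.*

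PROOF. There are finitely many choices of the graph $G'$ and the vertices $s',t',u'$. Fix one and normalize $\sum_e r'_e=1$. Let $S$ be the definable set of $r'$ for which the two label curves agree at only finitely many $p$. Then $\dim S\le m-1$.

Consider the tuples $(r',p_1,\dots,p_m)$ with $r'\in S$ for which the curves agree at every $p_j$. This set has finite fibers over $S$. Its projection to the exponents thus has dimension at most $m-1$, and so has measure zero. Outside these finitely many null sets, agreement at the $p_j$ implies agreement at infinitely many $p$, and Theorem 3.8 applies.

Conversely, $m-2$ exponents give a definable map from the $(m-1)$-dimensional simplex of normalized resistances to $\mathbb R^{m-2}$. The union of its finite fibers has dimension at most $m-2$. So almost every $r$ lies in an infinite fiber, while only finitely many points of the simplex give networks isomorphic to it. $\square$

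## 4. EXAMPLES

### 4.1 Toy Examples

*Label curves need not be smooth.* Join one unlabeled vertex by unit edges to four vertices labeled $0,0,1,5$. Its voltage $v$ satisfies

$$\phi_k(v-1)=h,\qquad h:=(5-v)^k-2v^k,$$

so $v=1$ at $k=1/2$. Suppose $v$ were twice differentiable there, and put $\tau=k-1/2$. Then $h=O(\tau)$, so $v-1=\phi_{1/k}(h)=o(\tau)$. This gives $h\sim(2\log4)\tau$ and then $v-1\sim(2\log 4)^2\,\tau|\tau|$, a contradiction. So Theorem 3.5 is not a consequence of analyticity.

*A non-resonant network.* Take the bridge with edges $sa,sb,at,bt,ab$, where $r_{sa}=1/2$ and all other resistances are $1$. At $p=2$ we have $v_a=7/11$ and $v_b=6/11$, and the currents are $\frac1{11}(8,5,7,6,1)$. The numbers $8,5,7,6$ are multiplicatively independent and $G^+=K_4$, so Theorem 3.8 applies.

*The restrictions are needed.* With all five resistances equal, $v_a=1/2$ for every $p$, as on a path with two equal edges. So the condition on currents cannot be dropped. Subdividing an edge while keeping its total resistance changes no existing voltage, so larger networks with the same label curve always exist.

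### 4.2 RBF Graphs

The experiments of [4] use the complete graph on data points $X_1,\dots,X_n\in\mathbb R^d$, with $r_{ab}=\exp(\|X_a-X_b\|^2/2\sigma^2)$. Fix $\sigma$, label two points $s,t$, and choose an unlabeled point $u$.

**COROLLARY 4.1.** *Let $n\ge2d+3$ points be drawn independently from a density on $\mathbb R^d$. Almost surely, every dataset of at most $n$ points in $\mathbb R^d$ that reproduces the label of $u$ for infinitely many $p$ is congruent to the original.*

PROOF. The edge between the labeled points affects no voltage, so delete it from both graphs. Distinct monomials in the $r_{ab}$ are exponentials of distinct quadratic forms in $X$, and so are linearly independent analytic functions. Hence the resistances are almost surely algebraically independent over $\mathbb Q$.

By Lemma A.2 and Theorem 3.8, the two datasets can be matched so that their squared distances differ by one constant $\kappa$, except possibly for the pair $s,t$. Omit $s$. The two centered Gram matrices have rank at most $d$, and they differ by $\kappa/2$ times a projection of rank $n-2>2d$. So $\kappa=0$.

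There is thus an isometry matching all points but $s$, and another matching all points but $t$. The unlabeled points almost surely span $\mathbb R^d$ affinely, so the two isometries coincide. $\square$

## 5. CONCLUSION

On every network, the polynomial identities satisfied by $p$-voltages are the same on every range of $p$, and they are those of a family of linear networks. Isolated coincidences can still be exponentially numerous. For a non-resonant network, the label curve of one vertex determines the whole weighted graph up to scale.

The recovery results assume exact label values, and they give neither an efficient algorithm nor a bound on sensitivity to noise. The construction in Theorem 3.6 uses resistances of very different sizes, and we do not know whether unweighted graphs can flip as often.

## APPENDIX

### A. TWO AUXILIARY RESULTS

**LEMMA A.1.** *Attach new unlabeled vertices to existing vertices of a network by edges of resistance $L\rho_e$, with $\rho_e>0$ fixed. As $L\to\infty$, the old voltages converge to their original values $v$. The voltage of a new vertex $a$ converges to the solution $x$ of $\sum_{e=ab}\phi_k((v_b-x)/\rho_e)=0$. Convergence is uniform for $k$ in compact subsets of $(0,\infty)$.*

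PROOF. Take sequences $L\to\infty$ and $k\to k_0>0$ along which the voltages, which are bounded, converge. The new currents tend to zero, so the limit on the old vertices satisfies the original conservation equations. At a new vertex the common factor $L^{-k}$ cancels, leaving the stated equation. Both systems have unique solutions, which are continuous in $k$. The claim follows by compactness. $\square$

**LEMMA A.2.** *If $s,t$ are not adjacent, $G^+$ is 3-connected, and the resistances are algebraically independent over $\mathbb Q$, then $G$ is non-resonant.*

PROOF. Work at $p=2$. Let $G_0$ be the subgraph of edges carrying current, with $n_0$ vertices and $m_0$ edges. By conservation, each of its edges lies on a strictly descending path from $s$ to $t$. So $G_0$ is connected and contains both terminals.

The $m_0$ numbers $r_e=\Delta_e/i_e$ are rational functions over $\mathbb Q$ of $n_0-2$ voltages and $m_0-n_0+2$ cycle coordinates of $i$. These $m_0$ numbers are therefore algebraically independent over $\mathbb Q$. In particular, the vertices of $G_0$ have distinct voltages.

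A connected component of the remaining edges has constant voltage, so it meets $G_0$ in at most one vertex. This is impossible, because $G^+$ is connected and has no cut vertex. Hence $G_0=G$.

Finally, $\bar G$ is 3-edge-connected. The currents are thus pairwise non-proportional rational linear forms in algebraically independent numbers. By unique factorization, $\prod_e i_e^{\gamma_e}=\pm1$ forces $\gamma=0$. $\square$
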